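# Matching High Dimensional Demonstrations with Logarithmically Many Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how deep a diffeomorphism must be to turn simple latent dynamics into given robot demonstrations. The diffeomorphism is a composition of near-identity layers. We prove that, in every dimension $n\ge4$, $K$ demonstrations can be matched exactly with $O(\log(2DK\kappa))$ layers. Here $D$ is the distortion between the latent and the demonstrated points, and $\kappa$ bounds the ratio of arc to chord along each demonstration. The implied constant is absolute: it does not depend on the dimension, the number of samples or the curvature. For one demonstration and a quasi-linear latent trajectory, the bound has the optimal order on every instance. This identifies an optimal latent space and shows when the one obtained from Laplacian eigenmaps helps. The threshold $n=4$ is sharp. In dimensions two and three, $N$ samples with bounded $D$ and $\kappa$ require order $\log N$ layers in the worst case.

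## I. Introduction

A common way to teach a motion to a robot is to fit a stable dynamical system (DS) to a demonstration. Diffeomorphic methods start from a latent DS whose stability is evident, such as $\dot x=-x$, and deform space until a latent orbit lands on the demonstration. Stability is then automatic, and all the difficulty lies in the deformation. It is built from invertible layers. Their number governs the cost of inverting the map, and also bounds how much the learnt DS can amplify a disturbance.

Gupta, Nayak and Billard [1] proposed a latent space built from eigenvectors of a graph Laplacian, in order to learn complex motions in high dimension from one demonstration. In their experiments the number of layers rises from 50 to 750 as a spiral acquires more turns. They close by proposing to use knowledge of the latent space to simplify the diffeomorphism. This raises three questions. How many layers does a demonstration need? How much can the latent space save? Does the problem become harder as the dimension grows?

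We answer these questions for layers of unrestricted width. In dimension at least four, the depth is determined up to constants by two numbers that can be read off the data. One is the ratio of arc to chord, and the other is the mismatch between the latent and the demonstrated speeds. Dimensions two and three are strictly harder, because of winding and knotting.

Section II reviews earlier work, and Section III states the main theorem. Section IV proves a quantitative general position result for unions of demonstrations, from which Section V constructs the diffeomorphism. Section VI treats the latent space and the learnt DS. Section VII proves sharpness, and Section VIII concludes.

## II. Background & Related Work

Stable DSs were first fitted under a fixed quadratic Lyapunov function [2]. Diffeomorphisms were introduced to relax this restriction in [3], in fast diffeomorphic matching (FDM) [4] and in Euclideanising flows [5]. Laplacian latent spaces appear in [6] and [1]. An FDM layer adds to the identity a Gaussian bump with Lipschitz constant at most $\mu<1$, so it is an invertible residual layer in the sense of [7].

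Known bounds for such compositions depend on smoothness, on the sample size or on added coordinates. Bartlett, Evans and Long [8] factor a given smooth bi-Lipschitz map into near-identity maps, with bounds involving its smoothness. Zhang et al. [9] obtain universality after doubling the dimension. The interpolation theorem of [10] uses about $2N/p$ stages of width $p$, without our constraint on the Lipschitz constant of a stage. Interpolation by autonomous flows is studied in [11].

A depth bound independent of $N$ implies a bi-Lipschitz extension theorem. Such theorems hold for planar curves [12], [13], while wild Lipschitz embeddings exist in $\mathbb R^3$ [14]. The closest result is due to Birbrair, Fernandes and Jelonek [15]. They extend semialgebraic bi-Lipschitz embeddings of $k$-dimensional sets to $\mathbb R^n$ for $n\ge2k+2$, by exchanging coordinates one at a time. We use this exchange, whose idea goes back to Klee [16]. Their constants depend on the set, since they project along a direction that avoids all chords. The chords of a demonstration can come arbitrarily close to every direction, so we must first move the data.

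Several of our tools are adapted from other areas. Lemma 1 corrects a martingale orthogonally to its current value, in the spirit of Uchiyama [17]. Lemma 2 is a weak form of the flatness estimates of Dorronsoro [18] and Jones [19]. Lemma 4 uses the equivalence between Carleson and sparse families [20]. Lemma 5 is a variant of the Lovász local lemma [21], related to the versions for sums in [22]. Applying the local lemma scale by scale follows Naor and Neiman [23]. We prove all these lemmas in the forms needed.

The contributions are:

1. A logarithmic depth bound for $K$ demonstrations in dimension $n\ge4$, independent of $n$ and $N$, with no added coordinates (Theorem 1).
2. The optimal order of depth for every single demonstration and every quasi-linear latent trajectory (Proposition 2).
3. Exact reproduction of the samples of any contracting expert, at the same contraction rate and with polynomially larger overshoot (Proposition 3).
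4. Lower bounds showing that the threshold $n=4$ and each parameter in the bound are necessary (Theorem 2 and Proposition 4).

## III. Problem Setup

Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line. A *layer* is a map $\psi=\mathrm{id}+v$, where $v:\mathbb R^n\to\mathbb R^n$ is smooth and $\operatorname{Lip}(v)\le\frac12$. It is a diffeomorphism and satisfies

$$\tfrac12|p-q|\le|\psi(p)-\psi(q)|\le\tfrac32|p-q|.\tag{1}$$

Let $X=(x^i)_{i=1}^N$ be distinct latent points and $Y=(y^i)_{i=1}^N$ distinct demonstrated points, with $N\ge2$. The *depth* $M(X,Y)$ is the least number of layers whose composition sends every $x^i$ to $y^i$. The *distortion* is

$$D=\max_{i\ne j}\max\left\{\frac{|y^i-y^j|}{|x^i-x^j|},\frac{|x^i-x^j|}{|y^i-y^j|}\right\}.$$

For $\kappa\ge1$, a finite sequence $(p^i)$ of distinct points in a metric space is a *$\kappa$-chain* if

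$$\sum_{l=i}^{j-1}d(p^l,p^{l+1})\le\kappa\,d(p^i,p^j)\qquad\text{for all }i<j.$$

A subsequence of a $\kappa$-chain is a $\kappa$-chain.

**Theorem 1.** *Let $n\ge4$, and suppose that $X$ or $Y$ is a union of $K$ $\kappa$-chains. Then*

$$\log_2D\le M(X,Y)\le C\log(2DK\kappa).$$

*In the upper bound, all layers but six can be taken to be diagonal linear maps. The residuals $v$ of those six can be taken to be finite sums of Gaussian bumps.*

Different chains may approach one another arbitrarily closely and arbitrarily often. The lower bound follows from (1).

**Remark 1.** Replacing $\frac12$ by a fixed $\mu\in(0,1)$ changes the depth by a bounded factor. Indeed, if $\operatorname{Lip}(v)\le\mu$ and $0\le s<s+h\le1$, the residual of $(\mathrm{id}+(s+h)v)\circ(\mathrm{id}+sv)^{-1}$ has Lipschitz constant at most $h\mu/(1-\mu)$. Our lower bounds therefore apply to FDM.

We use two classical extension theorems. A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant (McShane [24]). The same holds for a map from a subset of one Euclidean space to another (Kirszbraun [25]).

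## IV. Putting Demonstrations in General Position

The main step shows that, after a perturbation of small Lipschitz norm, any three coordinates separate the data. To obtain logarithmic depth, the separation must be polynomial in all parameters.

**Proposition 1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $(X,d)$ be a finite metric space that is a union of $K$ $\kappa$-chains. Let $F_0:X\to\mathbb R^3$ be 1-Lipschitz and let $0<\delta\le\frac12$. Then there is $G:X\to\mathbb R^3$ with $\operatorname{Lip}(G-F_0)\le\delta$ and*

$$|G(x)-G(y)|\ge\Big(\frac{\delta}{K\kappa}\Big)^{C_0}d(x,y)\qquad\text{for all }x,y\in X.$$

Perturbing independently at every scale would not prove this, because the Lipschitz norms would add up over unboundedly many scales. We first make near-collisions rare. We then remove them with bumps whose slopes along the chains occupy essentially disjoint sets.

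### A. Notation

We may assume that $X$ has at least two points and that the chains $X_1,\dots,X_K$ are nonempty and disjoint. Let $t_k:X_k\to\mathbb R$ be cumulative length along $X_k$. Then

$$d(x,y)\le|t_k(x)-t_k(y)|\le\kappa\,d(x,y)\qquad(x,y\in X_k).\tag{2}$$

Dyadic intervals are half-open. A *cell* consists of an index $k$ and a dyadic interval $Q$ that meets $t_k(X_k)$. Its *size* is $|Q|$, and its points are those of $t_k^{-1}(Q)$. Its diameter is at most its size, and the cells of a given size partition $X$. By (2), for $A\ge1$,

$$\text{a ball of radius }A\ell\text{ meets at most }4K\kappa A\text{ cells of size }\ell.\tag{3}$$

A family of dyadic intervals is *$\Lambda$-Carleson* if, for every interval $U$, its members contained in $U$ have total length at most $\Lambda|U|$. It suffices to check dyadic $U$. We write $mI$ for the interval concentric with $I$ and $m$ times as long. We write $u_I$ for the mean of $u'$ over $I$.

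Set

$$\beta=\frac{\delta}{4K\kappa},\qquad\tau=\frac{\beta^2}{1600}.$$

A quantity is *polynomial* if it is at most $(K\kappa/\delta)^C$.

### B. Making near-collisions rare

**Lemma 1.** *Let $J$ be a dyadic interval and let $f:\overline J\to\mathbb R^3$ be 2-Lipschitz. There is a $\beta$-Lipschitz map $g:\overline J\to\mathbb R^3$, vanishing at both endpoints, such that the dyadic intervals $I\subset J$ with $|(f+g)_I|<\tau$ form a $\tau^{-2}$-Carleson family.*

*Proof.* See Appendix A. ∎

**Lemma 2.** *Let $u:\mathbb R\to\mathbb R^3$ be 2-Lipschitz. Call a dyadic interval $I$ bent if*

$$|u(t)-u(s)-(t-s)u_I|>\tau|I|/2\quad\text{for some }s,t\in5I.$$

*The bent intervals form a $C\tau^{-7}$-Carleson family.*

*Proof.* See Appendix B. ∎

We apply Lemma 1 to each chain in turn, leaving the earlier chains untouched. For $k\ge2$ and $x\in X_k$, let $d_k(x)$ be the distance from $x$ to $X_1\cup\dots\cup X_{k-1}$. Put $d_1\equiv\operatorname{diam}X$. To *interpolate* a function on $X_k$ means to transfer it to $t_k(X_k)$ and extend it to $\mathbb R$, linearly between the points and constantly outside them. By (2), this does not increase the Lipschitz constant.

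Let $\rho_k$ be the interpolant of $d_k$. It is 1-Lipschitz, bounded, and bounded away from zero. The *Whitney intervals* of chain $k$ are the maximal dyadic intervals $J$ with $|J|\le\inf_J\rho_k$. They tile $\mathbb R$, and maximality gives

$$|J|\le\rho_k<4|J|\quad\text{on }J.\tag{4}$$

Suppose that $F_{k-1}$ has been constructed with $\operatorname{Lip}(F_{k-1}-F_0)\le(k-1)\delta/(2K)$. Let $f_k$ be the interpolant of its restriction to $X_k$. Apply Lemma 1 on each Whitney interval and join the results. This gives a $\beta$-Lipschitz map $g_k$ on $\mathbb R$ with $|g_k|\le\beta\rho_k$.

The map equal to $g_k\circ t_k$ on $X_k$ and to zero on the earlier chains is therefore $\beta\kappa$-Lipschitz. Extend it to $X$ coordinate by coordinate, with constant at most $2\beta\kappa=\delta/(2K)$. Add the extension to $F_{k-1}$ to obtain $F_k$.

The final map $F=F_K$ satisfies $\operatorname{Lip}(F-F_0)\le\delta/2$. On $X_k$ it equals $u_k\circ t_k$, where $u_k=f_k+g_k$ is 2-Lipschitz.

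Call an ordered pair $(x,y)$ *critical* if

$$|F(x)-F(y)|<\tau\,d(x,y)/8.$$

Call a cell $Q$ *critical* if it contains the first point of a critical pair with $|Q|\le d(x,y)<2|Q|$.

**Lemma 3.** *On each chain, the critical cells form a $\Lambda$-Carleson family, where $\Lambda\ge1$ is polynomial.*

*Proof.* See Appendix C. ∎

### C. Removing the near-collisions

Let $B\ge8\kappa$ be a power of two, to be chosen last. The *level* of a critical pair $(x,y)$ is the integer power $\ell$ of $B$ such that

$$8\kappa\ell\le d(x,y)<8\kappa B\ell.\tag{5}$$

The cell of size $\ell$ containing $x$ is then called *active*. There are finitely many active cells.

**Lemma 4.** *Put $H=K(48\kappa\Lambda+3)$, which does not depend on $B$. There are functions $b_Q:X\to[0,|Q|]$, one for each active cell $Q$, such that:*

1. *$b_Q=|Q|$ at the points of $Q$;*
2. *if $b_Q(y)\ne0$, then $d(x,y)\le6\kappa|Q|$ for every point $x$ of $Q$;*
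3. *at each point, at most $3K$ functions of any one size are nonzero;*
4. *$\sum_Q|b_Q(x)-b_Q(y)|\le H\,d(x,y)$ for all $x,y$.*

*Proof.* See Appendix D. ∎

**Lemma 5.** *Let $Z_1,\dots,Z_m$ be finite sums of nonnegative integrable terms. Each term is a function of a specified subset of a finite family of independent random variables. Suppose that each term shares variables with at most $\Delta\ge1$ of the sums. Then, with positive probability, $Z_j\le4\Delta\,\mathbb EZ_j$ for all $j$.*

*Proof.* Let $E_S$ be the event that the inequality holds for all $j\in S$. We show by induction on $|S|$ that $\mathbb P(E_S)>0$ and that

$$\mathbb P(Z_j>4\Delta\,\mathbb EZ_j\mid E_S)\le\frac1{2\Delta}\quad\text{for every }j.$$

Positivity follows from the hypothesis for $S$ with one element removed. Given a term $T$, let $S'$ consist of the indices in $S$ whose sums share no variable with $T$. At most $\Delta$ indices have been removed, so the hypothesis and a union bound give $\mathbb P(E_S\mid E_{S'})\ge\frac12$. This is trivial if $S'=S$. Hence

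$$\mathbb E[T\mid E_S]\le2\,\mathbb E[T\mid E_{S'}]=2\,\mathbb ET.$$

Sum over the terms of $Z_j$ and apply Markov's inequality. ∎

*Proof of Proposition 1.* Put $\eta=\tau/(16H)$. Choose independent vectors $a_Q$ uniformly from the ball of radius $\eta$ about the origin of $\mathbb R^3$, and set

$$G=F+\sum_Qa_Qb_Q.$$

For every choice, $\operatorname{Lip}(G-F)\le\tau/16$. Thus $\operatorname{Lip}(G-F_0)\le\delta$, the map $G$ is 2-Lipschitz, and every noncritical pair satisfies $|G(x)-G(y)|\ge\tau\,d(x,y)/16$.

For a level $\ell$, put $\varepsilon=\ell/B^3$. Let $G_\ell$ be obtained from $G$ by keeping only the bumps of size at least $\ell/B^2$. By Lemma 4,

$$|G-G_\ell|\le6K\eta\varepsilon\le\varepsilon.\tag{6}$$

A *group* consists of all critical pairs of one level $\ell$ whose first point lies in one cell of size $B\ell$. Divide each group into classes according to the two cells of size $\varepsilon$ that contain $x$ and $y$. Choose one representative from each class.

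There are at most $B^4$ choices for the first cell. All second points lie in a ball of radius $9\kappa B^4\varepsilon$. By (3), a group has at most $36K\kappa^2B^8$ representatives.

A representative $(x,y)$ *fails* if $|G_\ell(x)-G_\ell(y)|\le7\varepsilon$. Let $Q$ be its active cell. By (5) and Lemma 4, $b_Q(x)=\ell$ and $b_Q(y)=0$. Whatever the other coefficients are, failure confines $a_Q$ to a ball of radius $7B^{-3}$. So, for any fixed coefficients of size greater than $\ell$, the expected number of failures in a group is at most

$$p=36K\kappa^2B^8\Big(\frac7{\eta B^3}\Big)^3=\frac{36\cdot7^3K\kappa^2}{\eta^3B}.\tag{7}$$

We now fix the coefficients one size at a time, through decreasing powers $s$ of $B$. At stage $s$, consider the groups of levels $s$, $Bs$ and $B^2s$. For each, let $Z$ be the conditional expectation of its number of failures, given the coefficients of size at least $s$. The larger coefficients are already fixed, so $Z$ is a function of those of size $s$.

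Each $Z$ is a sum over representatives, and each term depends on at most $6K$ coefficients of size $s$. Such a coefficient $a_Q$ can affect a group of level $\ell\ge s$ only if the cell of that group comes within

$$6\kappa s+8\kappa B\ell\le14\kappa B\ell$$

of a fixed point of $Q$. By (3), this allows at most $56K\kappa^2$ groups of each level. Lemma 5 therefore applies with $\Delta=1008K^2\kappa^2$. It lets us fix the coefficients of size $s$ so that none of these conditional expectations grows by more than a factor $4\Delta$.

A group of level $\ell$ takes part in the three stages $\ell$, $\ell/B$ and $\ell/B^2$. Before them, its expected number of failures is at most $p$. After them, its number of failures is determined, and is at most $(4\Delta)^3p$. The quantities $\Delta$ and $1/\eta$ are polynomial and do not depend on $B$. By (7), a polynomial choice of $B$ makes $(4\Delta)^3p<1$. Then no representative fails.

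Finally, compare any critical pair with its representative. Using (6) and $\operatorname{Lip}(G)\le2$, we get

$$|G(x)-G(y)|\ge7\varepsilon-2\varepsilon-4\varepsilon=\varepsilon\ge\frac{d(x,y)}{8\kappa B^4}.$$

Both $8\kappa B^4$ and $16/\tau$ are polynomial. ∎

## V. Constructing the Diffeomorphism

In the next two lemmas, $(p^i)$ is a finite sequence of distinct points of $\mathbb R^n$, and $w^i$ is a prescribed displacement of $p^i$.

**Lemma 6.** *If $|w^i-w^j|\le\frac13|p^i-p^j|$ for all $i,j$, then one layer sends every $p^i$ to $p^i+w^i$. Its residual can be taken to be a finite sum of Gaussian bumps.*

*Proof.* Kirszbraun's theorem gives a $\frac13$-Lipschitz interpolant. Project its values onto a large ball, multiply by a slowly decaying cutoff, and mollify. The result is a compactly supported smooth field with Lipschitz constant at most $\frac25$ and arbitrarily small errors at the $p^i$.

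Convolution with a narrow Gaussian, followed by a Riemann sum, approximates this field and its derivative uniformly by a finite sum of Gaussians. The fixed matrix $(e^{-|p^i-p^j|^2})$ is positive definite. So the remaining errors can be removed by Gaussians centred at the $p^i$, with arbitrarily small coefficients. ∎

**Lemma 7.** *Let $P$ be the projection onto some of the coordinates, and let $A\ge1$. Suppose that $Pw^i=0$ and $|w^i-w^j|\le A|P(p^i-p^j)|$ for all $i,j$. Then one layer as in Lemma 6 and at most $C\log(2A)$ diagonal linear layers send every $p^i$ to $p^i+w^i$.*

*Proof.* Multiply the coordinates selected by $P$ by $\frac43$, and do this $m=\lceil\log_{4/3}(3A)\rceil$ times. The displacements now satisfy the hypothesis of Lemma 6. Apply that layer, and then multiply the same coordinates by $\frac34$, again $m$ times. ∎

*Proof of Theorem 1.* A $\kappa$-chain in $Y$ corresponds to a $D^2\kappa$-chain in $X$, so we may assume that the chains lie in $X$. Regard the coordinates $x_1,\dots,x_n,y_1,\dots,y_n$ as functions on the metric space $X$. We perturb the following four triples in turn:

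$$(x_1,x_2,x_3),\quad(x_1,x_2,y_4),\quad(x_1,y_3,y_4),\quad(y_2,y_3,y_4).$$

Define

$$\delta_1=\frac1{16D^2},\qquad\sigma_j=\Big(\frac{\delta_j}{K\kappa}\Big)^{C_0},\qquad\delta_{j+1}=\frac{\sigma_j}4.$$

At step $j$, divide the current $j$th triple by $2D$, apply Proposition 1 with $\delta_j$, and multiply back.

Since $\delta_{j+1}\le\delta_j/4$, the total perturbation has Lipschitz constant at most $2D\cdot\frac43\delta_1=1/(6D)$. In particular every triple remains $2D$-Lipschitz, as required at each step. Also $\sum_{i>j}\delta_i\le\sigma_j/3$. Hence each triple of the final functions $\tilde x,\tilde y$ separates any two points of $X$ by at least $D\sigma_4$ times their distance.

Lemma 6 gives one layer from $x$ to $\tilde x$. It also gives one from $\tilde y$ to $y$. Indeed, each increment of $\tilde y-y$ is at most $\frac16$ of the increment of $y$ in norm, and hence at most $\frac15$ of that of $\tilde y$. Between these two layers, make the four exchanges

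$$\begin{aligned}\tilde x&\to(\tilde x_1,\tilde x_2,\tilde x_3,\tilde y_4,\dots,\tilde y_n)\to(\tilde x_1,\tilde x_2,\tilde y_3,\tilde y_4,\dots,\tilde y_n)\\&\to(\tilde x_1,\tilde y_2,\tilde y_3,\tilde y_4,\dots,\tilde y_n)\to\tilde y.\end{aligned}$$

The $j$th exchange leaves the $j$th triple in place, and its displacement is a $4D$-Lipschitz function on $X$. So Lemma 7 applies with $A=4/\sigma_4$. The recursion has only four steps, which gives $\log(1/\sigma_4)\le C\log(2DK\kappa)$. ∎

**Remark 2.** The depth bound extends to entire curves if the layers are only required to be Lipschitz. Let $X$ be a union of $K$ arcs whose subarcs have length at most $\kappa$ times their chords. Apply Theorem 1 to increasing finite subsets with dense union. Translate the intermediate configurations so that one chosen point stays at the origin, and pass to the limit in each layer by the Arzelà–Ascoli theorem. In particular, for $n\ge4$, every $D$-bi-Lipschitz map $X\to\mathbb R^n$ extends to a $(2DK\kappa)^C$-bi-Lipschitz homeomorphism of $\mathbb R^n$.

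## VI. Choice of Latent Space

### A. The cost of a latent trajectory

Consider one demonstration $Y$, indexed backwards from its target $y^1=y^\star$. Let $\kappa$ be the least constant for which it is a $\kappa$-chain. Call the latent sequence $X$ *quasi-linear* if it is a 3-chain. Define the speed mismatch

$$S=\max_i\left|\log_2\frac{|y^{i+1}-y^i|}{|x^{i+1}-x^i|}\right|.$$

**Proposition 2.** *For $n\ge4$, every demonstration $Y$ and every quasi-linear $X$ satisfy*

$$c\,(1+S+\log\kappa)\le1+M(X,Y)\le C\,(1+S+\log\kappa).$$

*Proof.* Comparing consecutive steps and summing gives $2^S\le D\le3\kappa2^S$ and $\kappa\le3D^2$. Apply Theorem 1. ∎

No quasi-linear latent space removes the term $\log\kappa$. The term $S$ vanishes for the *arc-length latent space* $x^i=r_ie_1$, where $r_i$ is the length of the demonstration between $y^i$ and the target. This choice is therefore optimal up to constants.

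**Remark 3.** The Chebyshev latent space of [1] is built from the lowest eigenvectors of the nonconstant circulant blocks of a graph Laplacian. Their entries solve $u_2=(1-\lambda)u_1$ and $u_{i+1}=(2-\lambda)u_i-u_{i-1}$. Up to a translation and scale factors $h_j$, the coordinates are thus

$$x^i_j=h_j\cos\big((i-\tfrac12)\theta_j\big),\qquad\lambda_j=2-2\cos\theta_j.$$

These eigenvectors have positive entries by the Perron–Frobenius theorem, so $0<\theta_j<\pi/(2N-1)$. Put $h=(\sum_jh_j^2\theta_j^4)^{1/2}$. The formula for a difference of cosines gives, for $i<k$,

$$\frac4{\pi^2}\le\frac{|x^k-x^i|}{h\left[\binom k2-\binom i2\right]}\le1.$$

Hence this latent sequence is quasi-linear, and its $i$th step is comparable to $hi$.

Suppose that $n\ge4$, that $\kappa$ is bounded, and that the demonstrated steps are comparable to $i^q$ for a fixed $q\ge0$. After the best rescaling of the latent space, Proposition 2 gives the following orders of depth.

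| Latent space | Constant speed ($q=0$) | Uniform braking ($q=1$) | Other $q$ |
|---|---|---|---|
| Equally spaced line | $1$ | $\log N$ | $\log N$ |
| Chebyshev | $\log N$ | $1$ | $\log N$ |
| Arc length | $1$ | $1$ | $1$ |

In this model, the benefit of the Laplacian embedding lies in its speed profile, which is that of a motion braking uniformly to rest.

### B. Stability of the learnt DS

Let $\Psi$ be the map that Theorem 1 gives for the arc-length latent space, and let $M$ be its number of layers. The image of $\dot x=-x$ under $\Psi$ has an orbit that passes through the samples and converges to $y^\star$. By (1), any two of its solutions satisfy

$$|y(t)-\bar y(t)|\le3^Me^{-t}|y(0)-\bar y(0)|,\qquad3^M\le(2\kappa)^C.$$

If the expert is itself contracting, a bound on $\kappa$ is automatic, and the timing can be reproduced as well.

**Proposition 3.** *Let $n\ge4$. Let $f:\mathbb R^n\to\mathbb R^n$ be $L$-Lipschitz with $f(y^\star)=0$. Suppose that, for some $\alpha>0$, all solutions of $\dot y=f(y)$ satisfy*

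$$|y(t)-\bar y(t)|\le\Gamma e^{-\alpha t}|y(0)-\bar y(0)|\qquad(t\ge0).\tag{8}$$

*Put $\kappa=\Gamma^2L/\alpha$, and take any finite set of samples of one nonconstant solution. There are a latent DS*

$$\dot x_1=-s(x_1),\qquad\dot x_j=-\alpha x_j\quad(j\ge2),$$

*and a composition $\Psi$ of at most $C\log(2\kappa)$ layers with the following properties. The image DS has attractor $y^\star$, reproduces every sample at its recorded time, and satisfies (8) with $\Gamma(2\kappa)^C$ in place of $\Gamma$.*

*Proof.* Applying (8) to $y(\cdot)$ and $y(\cdot+h)$ and summing gives

$$|y(t)-y^\star|\le\sum_{j\ge0}|y(t+jh)-y(t+(j+1)h)|\le\frac{\Gamma\,|y(t)-y(t+h)|}{1-e^{-\alpha h}}.$$

The same pair of solutions, with $h\to0$, gives $|\dot y(t+u)|\le\Gamma e^{-\alpha u}|\dot y(t)|$. Let $r(t)=\int_t^\infty|\dot y|$. Then

$$|y(t)-y(t+h)|\le r(t)-r(t+h)\le\frac{\Gamma L}\alpha(1-e^{-\alpha h})|y(t)-y^\star|\le\kappa|y(t)-y(t+h)|.$$

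So the correspondence $r(t)e_1\mapsto y(t)$, $0\mapsto y^\star$ has distortion at most $\kappa$. Theorem 1, applied to the samples and the target, gives $\Psi$.

Define $s(r(t))=|\dot y(t)|$ and $s(0)=0$. This function is $L$-Lipschitz on $[0,r(0)]$. Extend it with slope $\alpha$ on both sides. Then $r(t)e_1$ is a latent solution. Away from zero, the time-$u$ map of the scalar equation has derivative $s(x_1(u))/s(x_1(0))\le\Gamma e^{-\alpha u}$. Hence the latent DS satisfies (8). Conjugating by $\Psi$ costs a factor at most $3^M\le(2\kappa)^C$. ∎

## VII. Sharpness of the Results

**Theorem 2.** *Let $n\in\{2,3\}$. Then $M(X,Y)\le C\log(2DN)$ for all $X$ and $Y$. Conversely, for every sufficiently large $N$ there is a $C$-chain $Y$ of $N$ points such that*

$$M(X,Y)\ge c\log N$$

*for every sequence $X$ arranged in order on a line.*

*Proof.* See Appendix E. ∎

The examples are a logarithmic spiral and a long trefoil knot. With the arc-length latent space they have bounded distortion. Placed in $\mathbb R^4$, the same data need only a bounded number of layers.

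**Proposition 4.** *In each fixed dimension $n\ge4$, neither $\log K$ nor $\log\kappa$ in Theorem 1 can be replaced by a function of smaller order, even when $D\le3$.*

*Proof.* We quantify the separation obstruction of [9]. Let $X$ consist of the origin and a maximal $\epsilon$-separated subset of the unit sphere, where $\epsilon<1$. Obtain $Y$ by moving the origin to $2e_1$. Then $D\le3$ and $N\le(3/\epsilon)^n+1$.

An $A$-Lipschitz homeomorphism $\Psi$ that matches the data has $|\Psi|\le1+A\epsilon$ on the sphere. Since $\Psi$ is open, the same bound holds in the ball. Thus $A\ge1/\epsilon$ and $M(X,Y)\ge\log_{3/2}(1/\epsilon)$. The set $X$ is a union of $N$ one-point chains. In any order, it is also a single $(2N/\epsilon)$-chain. ∎

## VIII. Conclusion

In dimension at least four, the depth needed to match a demonstration from a quasi-linear latent trajectory is determined by its arc-to-chord ratio and its speed mismatch. Neither the dimension nor the number of samples enters, and further demonstrations cost only the logarithm of their number. Planar and three-dimensional task spaces have topological obstructions that disappear in a joint space with four or more coordinates.

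These results concern depth. The constants are large, and the six nonlinear layers may contain many bumps. We have not bounded the number of single-bump layers that FDM needs, nor shown that its greedy training attains the optimal depth.

## Appendix A

**Proof of Lemma 1.** Put $a=\beta^2/200=8\tau$ and

$$V(x,w)=|w|^2-a|x+w|-a|x|^2.$$

We construct vectors $w_I$ for the dyadic intervals $I\subset J$, starting from $w_J=0$. The two children of $I$ receive the values $w_I\pm\omega_I$. We maintain

$$V(f_I,w_I)\le\beta^2/2.\tag{9}$$

This holds for $J$. It implies $|w_I|\le\beta$, because $|x|\le2$ and $|w|>\beta$ give $V(x,w)>\beta^2-7a>\beta^2/2$.

Suppose that (9) holds for $I$. Write $x=f_I$, $w=w_I$ and $z=x+w$. Let $x\pm\xi$ be the mean slopes of $f$ on the children. If $|z|\ge\tau$, put $\nu=0$. Otherwise choose $\nu\in\mathbb R^3$ of length $2\tau$, orthogonal to both $w$ and $\xi$.

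If $|w|\le\beta/2$, take $\omega_I=\nu$. On each child, $V\le\beta^2/4+4\tau^2\le\beta^2/2$.

If $|w|>\beta/2$, take $\omega_I=\nu+\lambda w/|w|$, with $\lambda$ to be chosen. Put $\zeta=\xi+\omega_I$ and $V_\pm=V(x\pm\xi,w\pm\omega_I)$. Then

$$V_+-V_-=4\lambda|w|-a\big(|z+\zeta|-|z-\zeta|\big)-4a\,x\cdot\xi.$$

The last two terms have total absolute value at most $a(10|\xi|+2|\nu|+2|\lambda|)$. Since $4|w|-2a\ge\beta$, the intermediate value theorem gives a $\lambda$ with $V_+=V_-$. It satisfies $|\lambda|\le(a/\beta)(10|\xi|+2|\nu|)$, and hence

$$\lambda^2\le a|\xi|^2+|\nu|^2.$$

Put $E=\frac12(|z+\zeta|+|z-\zeta|)-|z|\ge0$. Averaging $V_+$ and $V_-$ gives

$$V_\pm-V(x,w)=|\nu|^2+\lambda^2-a|\xi|^2-aE\le2|\nu|^2-aE.$$

If $\nu=0$, this is nonpositive. Otherwise orthogonality gives $|\zeta|\ge|\nu|=2\tau$, so $E\ge|\zeta|-|z|\ge\tau$. Then $aE\ge8\tau^2=2|\nu|^2$. In both cases (9) passes to the children.

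The $w_I$ form a martingale bounded by $\beta$. Let $g$ be the primitive of its limit that vanishes at the left endpoint of $J$. Then $g$ is $\beta$-Lipschitz and $g_I=w_I$. Since $w_J=0$, it also vanishes at the right endpoint. Orthogonality of martingale differences gives, for dyadic $U\subset J$,

$$\sum_{I\subset U}|\omega_I|^2|I|\le\beta^2|U|.$$

Whenever $|(f+g)_I|<\tau$ we have $|\omega_I|\ge2\tau$. The Carleson bound follows. ∎

## Appendix B

**Proof of Lemma 2.** Fix an interval $U$. Make $u$ constant on each side of $5U$, which does not change which intervals $I\subset U$ are bent. Now $\|u'\|_2^2\le20|U|$. For $h$ a power of two, set

$$m_h(t)=\frac{u(t+h)-u(t)}h,\qquad e_h(t)=m_h(t+h)-m_h(t).$$

We have $\|m_h\|_2\le\|u'\|_2$ and $2m_{2h}(t)=m_h(t)+m_h(t+h)$. The parallelogram identity gives $\|e_h\|_2^2=4\|m_h\|_2^2-4\|m_{2h}\|_2^2$. Therefore

$$\sum_h\|e_h\|_2^2\le80|U|.\tag{10}$$

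Choose an integer $j$ with $\tau/32<2^{-j}\le\tau/16$, and put $\theta=2^{-j}\tau/100$. Given $I\subset U$, divide $5I$ into intervals of length $h=2^{-j}|I|$.

Suppose that consecutive mean slopes on this grid differ by at most $\theta$. Then each is within $\tau/20$ of $u_I$. The 4-Lipschitz function $u(t)-tu_I$ thus varies by at most $\tau|I|/4$ between any two grid points. On all of $5I$ it varies by at most $\tau|I|/4+4h\le\tau|I|/2$, so $I$ is not bent.

If $I$ is bent, there is therefore a $t$ with $[t,t+2h)\subset5I$ and $|e_h(t)|>\theta$. Since $e_h$ is $(8/h)$-Lipschitz,

$$\int_{5I}|e_h|^2\ge\theta^3h/64\ge c\tau^7|I|.$$

The intervals $5I$ of a given length overlap at most five times. Summing and using (10) proves the lemma. ∎

## Appendix C

**Proof of Lemma 3.** Let $\mathcal A_k$ consist of:

- the Whitney intervals of chain $k$;
- their dyadic subintervals $I$ with $|(u_k)_I|<\tau$;
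- the bent intervals of $u_k$.

By Lemmas 1 and 2, $\mathcal A_k$ is $\Lambda_0$-Carleson with $\Lambda_0=C\tau^{-7}$. Put $R=128K\kappa/\tau$.

Let $Q$ be a critical cell, witnessed by a pair $(x,y)$, and let $r=d(x,y)$. We claim that there are an index $k$, an interval $I\in\mathcal A_k$ and a point $z\in X_k$ such that

$$t_k(z)\in I,\qquad d(x,z)\le3|Q|,\qquad|Q|/R\le|I|\le R|Q|.\tag{11}$$

Start at $x$. While the current point lies in a chain $X_k$ and has $d_k<\tau r/(32K)$, move it to a nearest point of the earlier chains. The index decreases at each move, and the process stops because $d_1\ge r$. The total displacement is at most $\tau r/32$. Do the same from $y$.

Call the two resulting points $z$ and $z'$, where $z\in X_k$ and $z'$ lies in the same or an earlier chain. Then $d(x,z)\le3|Q|$, and $r'=d(z,z')$ lies in $[r/2,2r]$. Since $F$ is 2-Lipschitz,

$$|F(z)-F(z')|<\tau r/4\le\tau r'/2.\tag{12}$$

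Let $J$ be the Whitney interval containing $s=t_k(z)$. If $d_k(z)\le8\kappa r$, then (4) gives $\tau r/(128K)\le|J|\le8\kappa r$. In this case take $I=J$.

If $d_k(z)>8\kappa r$, then $z'\in X_k$, because $r'\le2r$. Put $t=t_k(z')$, and let $I\ni s$ be dyadic with $|I|\le|t-s|<2|I|$. By (2) and (4), $r/4\le|I|\le2\kappa r<|J|$, so $I\subset J$. If $I$ were not in $\mathcal A_k$, we would have

$$|u_k(t)-u_k(s)|\ge\tau|t-s|-\tau|I|/2\ge\tau r'/2.$$

This contradicts (12), and (11) is proved.

Now fix one chain and an interval $U$. Choose $x$, $z$ and $I$ as above for each critical cell $Q\subset U$ of this chain. The chosen points $z$ are within $7|U|$ of one another. On each chain, the chosen intervals $I$ thus lie in an interval of length $(7\kappa+2R)|U|\le9R|U|$. Counted without repetition, they have total length at most $9KR\Lambda_0|U|$.

Consider the cells $Q$ assigned to one $I\in\mathcal A_k$. By (11), their points $x$ are within $7R|I|$ of one another. Hence these cells lie in an interval of length $9\kappa R|I|$. They have at most $2\log_2R+1\le2R$ different sizes, so their total length is at most $18\kappa R^2|I|$. We may therefore take $\Lambda=162K\kappa R^3\Lambda_0$. ∎

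## Appendix D

**Proof of Lemma 4.** Each active cell $Q$ lies in a critical cell $Q'$ of the same chain, with $4\kappa|Q|<|Q'|<8\kappa B|Q|$. A given $Q'$ accounts for at most two sizes of active cells.

Fix a chain $X_k$ and an interval $U$. If $Q\subset U$ and $|Q'|\le|U|$, then $Q'\subset3U$. Such active cells have total length at most $6\Lambda|U|$. The other active cells in $U$ have size greater than $|U|/B^2$, so they have at most two sizes and total length at most $2|U|$. Hence the active cells are $8\Lambda$-Carleson.

Let $Q^-$ and $Q^+$ be the left and right neighbours of $Q$ of the same length. Each of the families $\{Q^-\}$ and $\{Q^+\}$ is $\Lambda'$-Carleson, with $\Lambda'=24\Lambda$.

Choose pairwise disjoint measurable sets $E_Q^-\subset Q^-$ of measure $|Q|/\Lambda'$, in order of increasing size. This is possible because the sets already chosen inside $Q^-$ have total measure at most $(\Lambda'-1)|Q|/\Lambda'$. Choose pairwise disjoint sets $E_Q^+\subset Q^+$ in the same way. Define

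$$\varphi_Q(t)=\Lambda'\int_{-\infty}^t\big(\mathbf 1_{E_Q^-}-\mathbf 1_{E_Q^+}\big).$$

Then $0\le\varphi_Q\le|Q|$, with $\varphi_Q=|Q|$ on $Q$ and $\varphi_Q=0$ outside $3Q$. Moreover $\sum_Q|\varphi_Q'|\le2\Lambda'$ almost everywhere.

Extend $t_k$ to a $\kappa$-Lipschitz function $\pi_k$ on $X$, and put $h(x)=d(x,X_k)$. Let $\chi$ equal 1 on $[0,1]$, equal 0 on $[2,\infty)$, and be linear in between. Set

$$b_Q(x)=\varphi_Q(\pi_k(x))\,\chi\big(h(x)/|Q|\big).$$

Properties 1 and 3 are immediate.

Suppose that $b_Q(y)\ne0$. Then $\pi_k(y)\in3Q$, and some $y'\in X_k$ has $d(y,y')<2|Q|$. For a point $x$ of $Q$, (2) gives $d(x,y')\le2|Q|+2\kappa|Q|$. This proves property 2.

For property 4, note that $\ell\,|\chi(h(x)/\ell)-\chi(h(y)/\ell)|$ is the length of the part of $[\ell,2\ell]$ between $h(x)$ and $h(y)$. Summed over all dyadic $\ell$, these lengths give $|h(x)-h(y)|\le d(x,y)$. At most three functions $\varphi_Q$ of each size are nonzero at $\pi_k(y)$. The cells of chain $k$ therefore satisfy

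$$\sum_Q|b_Q(x)-b_Q(y)|\le(2\Lambda'\kappa+3)\,d(x,y).$$

Summing over the $K$ chains completes the proof. ∎

## Appendix E

**Proof of Theorem 2.**

*Upper bound.* For $n\in\{2,3\}$, a fixed unit vector $u$ and a uniformly random unit vector $e$ satisfy $\mathbb P(|u\cdot e|<\epsilon)\le\epsilon$. By a union bound, there is an orthonormal frame in which

$$|x^i_1-x^j_1|\ge N^{-2}|x^i-x^j|,\qquad|y^i_2-y^j_2|\ge N^{-2}|y^i-y^j|$$

for all $i,j$. In this frame, apply Lemma 7 with $A=2DN^2$ to the two exchanges $x\to(x_1,y_2,\dots,y_n)\to y$.

*Lower bound for $n=2$.* Identify the plane with $\mathbb C$. Take $y^0=0$ and $y^k=k\,e^{\mathrm i\log k}$ for $1\le k<N$. Consecutive points are within $\sqrt2$ of each other, and $|y^k-y^l|\ge|k-l|$. So this is a $\sqrt2$-chain.

Suppose that $M$ layers match $X$ to $Y$. If $3^M>\sqrt N/3$, the claim holds, so assume otherwise. Let $z_m^k$ be the difference between the images of $x^k$ and $x^0$ after $m$ layers. Put $k_0=\lceil\sqrt N\rceil$. By (1), for $k\ge k_0$,

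$$\left|\frac{z_m^{k+1}}{z_m^k}-1\right|\le\frac{\sqrt2\,3^M}k\le\frac12,\qquad\left|\frac{z_{m+1}^k}{z_m^k}-1\right|\le\frac12.$$

Each of these ratios has principal argument in $[-\pi/6,\pi/6]$. Around a unit square of the $(k,m)$ grid, the signed arguments sum to a multiple of $2\pi$, and hence to zero. They therefore sum to zero around the rectangle $k_0\le k\le N-1$, $0\le m\le M$.

The side $m=0$ contributes zero, because $X$ is in order on a line. The side $m=M$ contributes $\log((N-1)/k_0)$ in absolute value. Each other side contributes at most $M\pi/6$. Thus $M\ge(3/\pi)\log((N-1)/k_0)$.

*Lower bound for $n=3$.* Fix a smooth long trefoil $\gamma:\mathbb R\to\mathbb R^3$ with $\gamma(t)=te_1$ for $|t|\ge1$. It is $D_0$-bi-Lipschitz for some constant $D_0$, and its complement has nonabelian fundamental group [26]. Fix two loops in the complement, with a common base point, whose commutator is not contractible there. They lie within some distance $R_0$ of $\gamma(0)$, and at distance at least some $r_0>0$ from the curve.

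Put $q=\lfloor\sqrt{(N-1)/2}\rfloor$ and $y^k=\gamma(k/q)$ for $|k|\le q^2$. Add further samples along $\gamma$ to reach $N$ points. The result is a $D_0^2$-chain. Let $\Psi$ be any $A$-bi-Lipschitz homeomorphism of $\mathbb R^3$ that matches $X$ to $Y$. Suppose that

$$q>2A^2D_0\max\{R_0,1/r_0\}.\tag{13}$$

Consecutive points $x^k$ are within $AD_0/q$ of each other. They extend at least $q/(AD_0)$ along the line on both sides of $x^0$. The preimages of the two loops are within $AR_0$ of $x^0$, and at distance at least $r_0/A$ from every $x^k$. By (13), they lie in

$$\Omega=\{x:\ |x-x^0|\le AR_0,\ \operatorname{dist}(x,\text{line})\ge r_0/(2A)\}.$$

This set is obtained by rotating a convex planar region about an axis that it does not meet. Its fundamental group is $\mathbb Z$, so the commutator of the original loops contracts in $\Psi(\Omega)$.

The set $\Psi(\Omega)$ lies within $A^2R_0$ of $\gamma(0)$, and at distance at least $r_0/(2A^2)$ from every $y^k$. A point $\gamma(t)$ with $|t|\le q$ is within $D_0/q$ of some $y^k$. A point with $|t|>q$ is farther than $q/D_0$ from $\gamma(0)$. By (13), $\Psi(\Omega)$ misses the whole curve, which is a contradiction.

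Hence (13) is false, and $A\ge cN^{1/4}$. A composition of $M$ layers is $2^M$-bi-Lipschitz, so $M\ge c\log N$ for large $N$. ∎
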